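# Sequential Monte Carlo Estimation of Observable Functionals in Hidden Markov Models without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the error of sequential Monte Carlo (SMC) estimates grows in time when the dynamical system is not assumed to mix. We assume that the observations are generated by the model, and that the transition density, the observation density, and the importance weights satisfy upper bounds. No lower bound or ergodicity is required. We prove that the asymptotic variance, averaged over the observations and over time, is bounded independently of the number of steps for every functional that is the conditional mean of a bounded function of the next few observations. For truncated normal noise and arbitrary bounded dynamics, the same holds for the asymptotic standard deviation of every smooth function of the measured quantity. With $N$ particles and $n$ steps, finite-sample versions hold outside an event of probability $O(n/N)$. For the same functionals, a combination of $O(\log N)$ restarted runs has mean error $O(N^{-1/2}\log N)$ at every time after $N$ in autonomous models, and on time average otherwise. Examples show that the averaging and a restriction on the functionals cannot be dropped in this generality.

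*Keywords:* Hidden Markov model, sequential Monte Carlo methods, observability, truncated normal noise, time-uniform error bounds

## 1. Introduction

Keeping account of the material in a chemical plant means estimating its state from noisy measurements over a long campaign. Such a plant need not forget its past. It may have several stable regimes, its feeds may follow a schedule, and physical limits keep the disturbances bounded.

Zeng and Anitescu [1] asked which state functionals SMC can estimate efficiently in such systems. Their Theorem 1 states that, with truncated normal noise, the asymptotic variance grows at most linearly for bounded path functionals and stays bounded for terminal functionals. The proof uses positive lower bounds on the transition and observation densities, namely their conditions (28) and (37). Truncation does not supply these bounds, because the supports move with the state, and §4 shows that both conclusions can fail without them. *The problem is to find functionals whose SMC error does not accumulate when nothing is assumed about forgetting.*

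The classical time-uniform bounds assume two-sided mixing [2, 3, 4, 5]. Whiteley [6] replaced it by a multiplicative drift condition. Douc, Moulines, and Olsson [7] proved tightness of the asymptotic variance under local Doeblin conditions and positive observation densities. Van Handel [8] proved time-average consistency, without a rate, for ergodic signals with positive observation densities and a tight particle system. Recent finite-sample estimates use Lyapunov conditions [9], or chi-square conditions with a sample size that grows with the horizon [10]. To our knowledge, all existing time-uniform results rest on some form of stability of the exact filter.

In this paper, we put the condition on the functional instead. The likelihood estimate of SMC has relative variance of order $n/N$ after $n$ steps. Each error in forecasting the observations contributes to this variance, so the *sum* of the $n$ squared forecast errors is also of order $n/N$. The variance calculation follows Cérou, Del Moral, and Guyader [11], with an average over the data in place of their mixing condition. The idea that a likelihood ratio controls forecasts without ergodicity comes from work on exact filters with a wrong prior [12, 13, 14]. We apply it to the errors that SMC introduces at every step.

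Our findings are that (1) the usual SMC method has time-averaged error of order $N^{-1/2}$ for observable functionals, with high probability as long as $n/N$ is small, and (2) restarting removes the limit on the horizon at a logarithmic cost. Both allow nonergodic dynamics, time-varying dynamics, and unstable filters. Both require observations generated by the model. The constants do not depend on time, but they may grow exponentially with the dimension.

## 2. The Statistical Model

### 2.1. Hidden Markov Model

The motivating model is
$$x_i=M_i(x_{i-1})+\mu_i,\qquad z_i=H(x_i)+\nu_i, \tag{1}$$
with states in $\mathcal X\subset\mathbb R^{n_x}$, observations in $\mathbb R^{n_z}$, and independent noises. Our general results use only the transition densities $p_i(x'|x)$ and the observation densities $g_i(z|x)$. We read $p_0(\cdot|x_{-1})$ as the prior density.

Let $L_k=p(z_{0:k})$ be the likelihood and $\pi_k$ the posterior law of $x_{0:k}$. We use the same symbol for its last marginal. The norm $\|\cdot\|$ is the supremum norm, and $\operatorname{osc}\phi=\sup\phi-\inf\phi$. Unless the observations are said to be fixed, $\mathbb E$ and $\mathbb P$ refer jointly to the model and to the independent random numbers of the algorithm.

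### 2.2. The Functionals to Be Estimated

We wish to compute $I_k=\pi_k(\phi)$. As in [1], the main cases are the terminal functional $\phi=\psi_k(x_k)$ and the cumulative functional $\phi=\sum_{i\le k}\psi_i(x_i)$. Write $G_ks(x)=\int s(z)g_k(z|x)\,dz$. We use two notions of observability.

**Definition 1.** A function $\psi$ on $\mathcal X$ is

- a *forecast functional* of depth $m$ and size $K$ at time $k$ if $\psi(x)=\mathbb E[s(z_{k+1:k+m})\mid x_k=x]$ for some $s$ with $\|s\|\le K$;
- a *measured functional* of size $K$ at time $k$ if, for every $s$ with $\|s\|\le1$, there is an $s'$ with $\|s'\|\le K$ and $\psi\cdot G_ks=G_ks'$.

In both cases $\|\psi\|\le K$; in the second case, take $s=1$.

For a law $\pi$ of $x_k$, let $F_{k,m}\pi$ be the resulting density of $z_{k+1:k+m}$, and define the forecast error
$$D_{k,m}(\pi)=\|F_{k,m}\pi-F_{k,m}\pi_k\|_{L^1}.$$
Every forecast functional of depth $m$ and size $K$ satisfies
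$$|\pi(\psi)-\pi_k(\psi)|\le K D_{k,m}(\pi). \tag{2}$$

## 3. The Sequential Monte Carlo Method

Let $q_i(x'|x,z)$ be a proposal density that is positive wherever $p_i(x'|x)g_i(z|x')$ is positive. The weight is $w_i=p_ig_i/q_i$, with $0/0=0$.

One SMC step draws $N$ paths independently from $\pi^N_{i-1}$ (multinomial resampling) and extends each by $q_i$. Their weighted empirical law is $\pi_i^N$. The likelihood estimate $\hat L_k$ is the product of the mean weights at steps $0,\dots,k$. If all weights vanish at some step, the run is extinct. From then on $\hat L=0$, and $\pi^N$ is an arbitrary fixed probability law. The error is
$$\mathcal E_k=\pi_k^N(\phi)-I_k .$$

**Assumption 1.** *There are constants $A,B\ge1$ and probability densities $\lambda_i$, $\omega_i$ such that, for all $i,x,x',z$,*
$$p_i(x'|x)\le A\lambda_i(x'),\qquad g_i(z|x')\le B\omega_i(z),\qquad w_i(x,x',z)\le B\omega_i(z).$$

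We put $c=AB$. Let $b_{i,k}$ be the density of $z_{i:k}$ when the model is started at time $i$ from $\lambda_i$, with $b_{k+1,k}=1$. Then
$$p(z_{i+1:k}\mid x_i)\le A\,b_{i+1,k}(z_{i+1:k}). \tag{3}$$

We use the standard central limit theorem [3], [5, Chapter 9]. For fixed observations with $L_k>0$, bounded weights, and bounded $\phi$, the variable $\sqrt N\mathcal E_k$ converges in distribution to $\mathcal N(0,V_k)$, where
$$V_k=\sum_{i=0}^k\int\frac{p(x_{0:i}|z_{0:k})^2\,\big(\mathbb E[\phi\mid x_{0:i},z_{0:k}]-I_k\big)^2}{p(x_{0:i-1}|z_{0:i-1})\,q_i(x_i|x_{i-1},z_i)}\,dx_{0:i}. \tag{4}$$

### 3.1. Truncated Normal Noise

We call (1) a *truncated normal model* if the following hold:

- The laws of $\mu_i$ and $\nu_i$ are fixed normal laws restricted to bounded boxes.
- The maps $M_i$ are uniformly bounded, and $H$ is continuous.
- The prior has a bounded density with bounded support.

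We may then take $\mathcal X$ to be a compact box, and all observations lie in a compact box $\mathcal Z$. The proposals of [1] are normal densities restricted to the set $\{x':p_ig_i>0\}$.

**Lemma 1.** *Consider a truncated normal model.*

(i) *Assumption 1 holds for $q_i=p_i$. It also holds for the proposals of [1] if their centers and precision matrices are uniformly bounded.*

(ii) *If $f\in C^{n_z}$, then $f\circ H$ is a measured functional, and $x\mapsto\mathbb E[f(H(x_{k+1}))\mid x_k=x]$ is a forecast functional of depth one. Their sizes depend only on $f$, the set $H(\mathcal X)$, and the law of $\nu_i$.*

(iii) *If $M_i=M$, and both $M$ and $H$ have smooth left inverses on $\mathcal X$, then every smooth $\psi$ is a forecast functional of depth one, with size independent of $k$.*

*Proof.* For (i), take $\lambda_i$ and $\omega_i$ uniform on $\mathcal X$ and $\mathcal Z$. The densities $p_i$ and $g_i$ are bounded, and $g_i$ vanishes outside $\mathcal Z$. If $q_i=p_i$, then $w_i\le g_i$. A proposal of the second kind is at least a constant times $1/|\mathcal X|$ on its support, so its weight is bounded too.

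For (ii), put $d=n_z$. We have $G_ks=(\rho*s)\circ H$, where $\rho$ is the density of $-\nu_i$. It is a positive smooth function multiplied by the indicator of a box. By translating the argument of $s$, we may assume that the lowest corner of this box is the origin.

For $S\subset\{1,\dots,d\}$, let $\partial_S=\prod_{j\in S}\partial_j$, and put $\partial=\partial_1\cdots\partial_d$. By the Leibniz rule, each $\partial_S\rho$ is a finite signed measure, and
$$\partial\rho=\rho(0)\delta_0+\sigma,$$
where $\sigma$ is supported in $[0,\infty)^d$ and has no atom at the origin. For large $t$, dominated convergence gives $\int e^{-t|y|_1}\,d|\sigma|<\rho(0)$. Therefore the series
$$\tau=\sum_{j\ge0}(-1)^j\rho(0)^{-j-1}\sigma^{*j}$$
converges in the correspondingly weighted total variation norm. It defines a locally finite measure on $[0,\infty)^d$ with $\tau*\partial\rho=\delta_0$.

Let $\chi$ be smooth, compactly supported, and equal to one on $H(\mathcal X)$. Given $\|s\|\le1$, put $u=\chi f\cdot(\rho*s)$. The function
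$$\partial u=\sum_S\partial_{S^c}(\chi f)\,\big((\partial_S\rho)*s\big)$$
is bounded uniformly in $s$. Hence $s'=\tau*\partial u$ is bounded on bounded sets, uniformly in $s$, and
$$\rho*s'=\tau*\partial\rho*u=u .$$
This identity holds everywhere, since both sides are continuous. Only the values of $s'$ on a fixed bounded set enter $G_ks'$, so we set the others to zero. Thus $f\circ H$ is measured. Taking $s=1$ gives $f\circ H=G_{k+1}s'$, which proves the forecast statement.

For (iii), write $\psi=f\circ M$ with $f$ smooth. Apply the same construction to the density of $-\mu_i$, with $s=1$. It gives a smooth function $v=\tau*\partial(\chi f)$, up to translation, such that $\mathbb E\,v(M(x)+\mu_i)=\psi(x)$ on $\mathcal X$. On $\mathcal X$, $v$ is a smooth function of $H$, so (ii) applies. $\square$

### 3.2. Convergence Results for the SMC Method

Assumption 1 is in force throughout §3.2 and §3.3. Define
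$$\gamma_k=L_k\pi_k,\qquad\gamma_k^N=\hat L_k\pi_k^N,\qquad R_k=\hat L_k/L_k,\qquad e_k=(1+c/N)^{k+1}-1 .$$
At index $-1$, the first two are unit masses. Note that
$$e_k\le 2c(k+1)/N\qquad\text{if } c(k+1)\le N. \tag{5}$$

**Lemma 2.** *There is a function $h_k(z_{0:k})\ge0$ with $\int h_k\,dz_{0:k}=e_k$ such that, for fixed observations and bounded $f$,*
$$\mathbb E\,\gamma_k^N(f)=\gamma_k(f),\qquad\operatorname{Var}\gamma_k^N(f)\le\|f\|\,\gamma_k(|f|)\,h_k .$$
*In particular, for observations generated by the model, $\mathbb ER_k=1$ and $\mathbb E(R_k-1)^2\le e_k$.*

*Proof.* Starting from $t_{-1}=1$, define
$$h_k=\frac cN\sum_{i=0}^k t_{i-1}(z_{0:i-1})\,\omega_i(z_i)\,b_{i+1,k}(z_{i+1:k}),\qquad t_k=L_k+h_k .$$
Then $\int t_k=1+(c/N)\sum_{i\le k}\int t_{i-1}$. By induction $\int t_k=(1+c/N)^{k+1}$, so $\int h_k=e_k$.

Fix the observations. Let $Q_if(x_{0:i-1})=\int f(x_{0:i})\,p_ig_i\,dx_i$ and $f_i=Q_{i+1}\cdots Q_kf$. Given the earlier steps, $\gamma_i^N(f_i)$ is $\hat L_{i-1}$ times an average of $N$ independent copies of $w_if_i$. Its conditional mean is $\gamma^N_{i-1}(f_{i-1})$. Hence $\gamma_i^N(f_i)$, $-1\le i\le k$, is a martingale starting from $\gamma_k(f)$. This proves unbiasedness.

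Let $f'$ be bounded, and suppose either that $f'=f$ or that both functions are nonnegative. The product of the conditional means is then nonnegative. So the $i$th increments of the two martingales have conditional covariance at most
$$N^{-1}\hat L_{i-1}\,\gamma^N_{i-1}\big(Q_i(w_if_if_i')\big).$$
By Assumption 1 and (3), $w_i|f_i'|\le c\,\|f'\|\,\omega_i\,b_{i+1,k}$. Summing over $i$ gives
$$\operatorname{Cov}\big(\gamma_k^N(f),\gamma_k^N(f')\big)\le\frac{c\|f'\|}N\sum_{i=0}^k\omega_i\,b_{i+1,k}\,\mathbb E\big[\hat L_{i-1}\gamma^N_{i-1}(|f|_{i-1})\big]. \tag{6}$$

We claim that $\mathbb E[\hat L_k\gamma_k^N(f)]\le t_k\gamma_k(f)$ for bounded $f\ge0$. This is trivial for $k=-1$. If it holds before time $k$, then the expectation in (6) is at most $t_{i-1}\gamma_{i-1}(|f|_{i-1})=t_{i-1}\gamma_k(|f|)$. The right-hand side of (6) is therefore at most $\|f'\|\gamma_k(|f|)h_k$. The choice $f'=1$ gives the claim at time $k$, and the choice $f'=f$ gives the variance bound.

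Finally, $\mathbb E(R_k-1)^2=\int L_k^{-1}\operatorname{Var}\hat L_k\,dz_{0:k}\le\int h_k$. $\square$

The next lemma takes the place of the forgetting argument. Let $\mathcal F_k$ be generated by the observations and the particles up to time $k$.

**Lemma 3.** *The sequence $R_k$ is an $\mathcal F_k$-martingale, and for all $n\ge0$, $m\ge1$,*
$$\sum_{k=0}^n\mathbb E\big[R_k^2\,D_{k,m}(\pi_k^N)^2\big]\le m\,e_{n+m}.$$

*Proof.* Write $z=z_{k+1:k+m}$, $p=F_{k,m}\pi_k$, and $\hat p=F_{k,m}\pi_k^N$. Given $\mathcal F_k$, the vector $z$ has density $p$. Unbiasedness over the next $m$ steps gives
$$\mathbb E[R_{k+m}\mid\mathcal F_k,z]=R_k\,\hat p(z)/p(z).$$
Thus $\mathbb E[R_{k+m}|\mathcal F_k]=R_k\int_{\{p>0\}}\hat p\le R_k$. Both sides have mean one, so equality holds. This proves the martingale property. It also shows that $\hat p$ is carried by $\{p>0\}$ when $R_k>0$. Consequently,
$$R_kD_{k,m}(\pi^N_k)=\mathbb E\Big[\,\big|\mathbb E[R_{k+m}-R_k\mid\mathcal F_k,z]\big|\;\Big|\;\mathcal F_k\Big].$$
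By Jensen's inequality,
$$\mathbb E\big[R_k^2D_{k,m}(\pi^N_k)^2\big]\le\mathbb E(R_{k+m}-R_k)^2=\mathbb ER_{k+m}^2-\mathbb ER_k^2 .$$
The sum over $k$ telescopes. Since $1\le\mathbb ER_j^2\le1+e_{n+m}$ for $j\le n+m$, the result follows. $\square$

Measured functionals are controlled by the forecast error at the preceding step.

**Lemma 4.** *Let $\mathcal F$ be generated by $z_{0:k-1}$ and by random numbers independent of the model. Let $\pi$ be an $\mathcal F$-measurable law for $x_{k-1}$, and let $\pi'$ be the result of one SMC step from $\pi$. If $\psi$ is measured of size $K$ at time $k$, then*
$$\mathbb E\big[|\pi'(\psi)-\pi_k(\psi)|\;\big|\;\mathcal F\big]\le4K\big(D+\sqrt{B/N}\big),$$
*where $D=D_{k-1,1}(\pi)$, and $D=0$ if $k=0$.*

*Proof.* Let $\eta$ and $\hat\eta$ be the laws of $x_k$ predicted from $\pi_{k-1}$ and $\pi$. Write $g_z=g_k(z|\cdot)$, $p(z)=\eta(g_z)$, and $\hat p(z)=\hat\eta(g_z)$.

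Fix $z_k=z$ with $p(z)>0$, and put $\bar\psi=\psi-\pi_k(\psi)$, so that $\eta(g_z\bar\psi)=0$. Let $S$ and $U$ be the sample means of $w_k$ and $w_k\bar\psi$. Then $U=S\,\pi'(\bar\psi)$ and $\|\bar\psi\|\le2K$. Therefore
$$p(z)\,|\pi'(\bar\psi)|\le|U|+2K\,|S-p(z)| .$$
The means of $S$ and $U$ are $\hat p(z)$ and $(\hat\eta-\eta)(g_z\bar\psi)$. Their standard deviations are at most $v(z)$ and $2Kv(z)$, where $v=(B\omega_k\hat p/N)^{1/2}$. Hence the required expectation is at most
$$\int\big|(\hat\eta-\eta)(g_z\psi)\big|\,dz+3K\int|\hat p-p|\,dz+4K\int v\,dz .$$
The second integral is $D$, and the third is at most $\sqrt{B/N}$ by the Cauchy–Schwarz inequality. In the first, let $s(z)$ be the sign of the expression inside the absolute value. That integral then equals
$$(\hat\eta-\eta)(\psi\,G_ks)=(\hat\eta-\eta)(G_ks')=\int s'(\hat p-p)\,dz\le KD. \qquad\square$$

These lemmas give our main result.

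**Theorem 1.** *Suppose that Assumption 1 holds and that the observations are generated by the model.*

(a) *For every bounded $\phi$ and all $k,N$,*
$$\mathbb E\,\mathcal E_k^2\le 8c(k+1)(\operatorname{osc}\phi)^2/N .$$

*Now let $n\ge0$, $m\ge1$, and $N\ge c(n+m+1)$. There is an event $\Omega$, not depending on the functionals, with $\mathbb P(\Omega^c)\le8c(n+1)/N$, for which the following hold.*

(b) *For terminal functionals $\psi_k(x_k)$ that are forecast functionals of depth $m$ and size $K$,*
$$\frac1{n+1}\sum_{k=0}^n\mathbb E\big[1_\Omega\,\mathcal E_k^2\big]\le\frac{8c\,m(m+1)K^2}{N}.$$

(c) *For terminal functionals $\psi_k(x_k)$ that are measured of size $K$,*
$$\frac1{n+1}\sum_{k=0}^n\mathbb E\big[1_\Omega\,|\mathcal E_k|\big]\le16K\sqrt{c/N}.$$

(d) *For the cumulative functional $\sum_{i\le n}\psi_i(x_i)$ with terms measured of size $K$,*
$$\mathbb E\big[1_\Omega\,|\mathcal E_n|\big]\le C_0K(n+1)\sqrt{c/N}.$$

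*Consequently, for all $k$ and $n$, the asymptotic variances in the four cases satisfy, respectively,*
$$\mathbb EV_k\le8c(k+1)(\operatorname{osc}\phi)^2,\qquad\frac1{n+1}\sum_{k=0}^n\mathbb EV_k\le8c\,m(m+1)K^2,$$
$$\frac1{n+1}\sum_{k=0}^n\mathbb E\sqrt{V_k}\le C_0K\sqrt c,\qquad\mathbb E\sqrt{V_n}\le C_0K(n+1)\sqrt c .$$
*Here $C_0$ denotes an absolute constant.*

*Proof.* For (a), we may assume $c(k+1)\le N$, because $|\mathcal E_k|\le\operatorname{osc}\phi$. Lemma 2 with $f=\phi-I_k$ gives $\mathbb E(R_k\mathcal E_k)^2\le(\operatorname{osc}\phi)^2e_k$. Since $\mathcal E_k=R_k\mathcal E_k+(1-R_k)\mathcal E_k$, we obtain $\mathbb E\mathcal E_k^2\le4(\operatorname{osc}\phi)^2e_k$. Now apply (5).

Let $\Omega=\{\min_{k\le n}R_k\ge1/2\}$. Kolmogorov's maximal inequality for martingales gives $\mathbb P(\Omega^c)\le4e_n\le8c(n+1)/N$.

For (b), inequality (2), Lemma 3, and (5) give
$$\sum_{k=0}^n\mathbb E[1_\Omega\mathcal E_k^2]\le4K^2m\,e_{n+m}\le8cK^2m(n+m+1)/N .$$
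It remains to note that $n+m+1\le(m+1)(n+1)$.

For (c), the event $\Omega$ is contained in $\{R_{k-1}\ge1/2\}\in\mathcal F_{k-1}$. By Lemma 4,
$$\mathbb E[1_\Omega|\mathcal E_k|]\le4K\Big(2\,\mathbb E\big[R_{k-1}D_{k-1,1}(\pi^N_{k-1})\big]+\sqrt{B/N}\Big),$$
where the first term is absent for $k=0$. By the Cauchy–Schwarz inequality and Lemma 3, the average over $k$ of the expectations on the right is at most $(e_n/(n+1))^{1/2}\le\sqrt{2c/N}$. Since $4(2\sqrt2+1)<16$, part (c) follows.

For (d), write $\psi_i=G_is_i$ with $\|s_i\|\le K$, and put
$$f=\sum_{i=0}^n\big(\psi_i(x_i)-s_i(z_i)\big),\qquad\sigma=K\sqrt{n+1}.$$
For fixed observations, $f$ differs from $\phi$ by a constant, so both have the same error $\mathcal E_n$. Given the states, the terms of $f$ are independent and centered, and each ranges over an interval of length $2K$. Hence, under the model, $\mathbb Ef^2\le\sigma^2$, and Hoeffding's inequality gives $\mathbb P(|f|>j\sigma)\le2e^{-j^2/2}$.

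Split $f$ into the layers $f^{(j)}=f\,1\{j\sigma<|f|\le(j+1)\sigma\}$, $j\ge0$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\mathbb E\,\frac{|(\gamma_n^N-\gamma_n)(f^{(j)})|}{L_n}\le\int\Big((j+1)\sigma\,\gamma_n(|f^{(j)}|)\,h_n\Big)^{1/2}dz_{0:n}\le\Big((j+1)\sigma\,\mathbb E|f^{(j)}|\,e_n\Big)^{1/2}.$$
The last expression is at most $(j+1)e^{-j^2/4}\sigma\sqrt{2e_n}$, which is summable in $j$. Moreover,
$$R_n\mathcal E_n=L_n^{-1}(\gamma_n^N-\gamma_n)(f)-(R_n-1)\pi_n(f),$$
and the last term has mean absolute value at most $\sigma\sqrt{e_n}$. Thus $\mathbb E[R_n|\mathcal E_n|]$ is at most an absolute constant times $\sigma\sqrt{e_n}$. Together with (5), this proves (d).

Finally, fix $n$ and let $N\to\infty$. Then $\mathbb P(\Omega^c)\to0$. By the central limit theorem and dominated convergence, $\sqrt N1_\Omega\mathcal E_k$ converges in distribution to $\sqrt{V_k}$ times an independent standard normal variable. Fatou's lemma gives the bounds on $V_k$. $\square$

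Part (a) is the linear bound of [1], now for finite $N$ and without lower bounds on the densities. Parts (b)–(d) improve on it by a factor of order $n$ in the variance. By Lemma 1, they apply to truncated normal models with arbitrary bounded dynamics. The order in (d) agrees with the quadratic growth of the variance found under mixing in [15].

### 3.3. Convergence over an Unbounded Horizon

A single run cannot serve forever, since it may become extinct (see §4.3). We therefore combine runs started at different times. The sharing of weight follows Herbster and Warmuth [16], and the dyadic lifetimes follow Hazan and Seshadhri [17].

Let $N=2^J$ with $J\ge1$, and put $\alpha=1/N$. Divide time into epochs of $N$ steps. The epochs begin at the times congruent to $\zeta$ modulo $N$, where $\zeta$ is uniform on $\{0,\dots,N-1\}$ and independent of everything else. We consider only times $k\ge N$, whose epochs begin after time zero.

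Within an epoch, relabel the times as $0,\dots,N-1$. Let $\ell(s)$ be the largest power of two dividing $s$, with $\ell(0)=N$. At each time $s$, start an independent SMC run with $N$ particles, drawn from $\lambda_s$ and weighted by $g_s$. This run is active at the times $s\le t<s+\ell(s)$. At most $J+1$ runs are active at once, because at most one is active for each value of $\ell$.

Let $\pi_t^{N,s}$ be the estimate of the current state from run $s$, and let $\hat L^s_t$ be its estimate of $b_{s,t}(z_{s:t})$. Starting from $S_{-1}=1$, define
$$u_t^s=\alpha S_{s-1}\hat L_t^s,\qquad S_t=\sum_su_t^s+\alpha S_{t-1}\omega_t(z_t),\qquad\bar\pi_t=\frac{\sum_su_t^s\,\pi_t^{N,s}}{\sum_su_t^s}, \tag{7}$$
where the sums run over the active runs. If all $u_t^s$ vanish, set $\bar\pi_t=\lambda_t$. Below, $C$ denotes a constant depending only on $A$ and $B$.

**Lemma 5.** *Condition on the state $x$ immediately before an epoch. Let $p_t^x$ be the conditional density of $z_{t+1:t+m}$ given this state and $z_{0:t}$, and put*
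$$d_t(x)=\mathbb E\,\|F_{t,m}\bar\pi_t-p_t^x\|_{L^1}^2 .$$
*Then $\sum_{t=0}^{N-1}d_t(x)\le Cm\log^2N$ for every $x$.*

*Proof.* Since $d_t\le4$, we may assume $m<N$. Let $\mathcal F_t$ be generated by the observations and runs of the epoch up to time $t$. Put $\Lambda_t=S_t/p(z_{0:t}|x)$, $\Lambda_{-1}=1$, and $a_t=\mathbb E\log\Lambda_t$. The last term of $S_t$ and the bound $g_t\le B\omega_t$ give
$$\Lambda_t/\Lambda_{t-1}\ge\alpha/B. \tag{8}$$

We first bound $a_{N-1}$ from below. Consider a dyadic interval $\{s,\dots,t\}$, whose length $2^j$ divides $s$. Run $s$ is active throughout this interval. Call the interval *good* if $\hat L_t^s\ge b_{s,t}(z_{s:t})/2$, and *bad* otherwise.

Given $\mathcal F_{s-1}$, the density of $z_{s:t}$ is at most $Ab_{s,t}$. For a good interval, the inequality $S_t\ge u_t^s$ therefore yields
$$\Lambda_t/\Lambda_{s-1}\ge\alpha/(2A). \tag{9}$$
The same domination allows us to apply Lemma 2 to the model started from $\lambda_s$. With Chebyshev's inequality and (5), it shows that the interval is bad with probability at most
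$$A\min\{1,4e_{2^j-1}\}\le8Ac\,2^j/N .$$
There are $N/2^j$ intervals of length $2^j$. The expected number of bad intervals is thus at most $8Ac(J+1)$.

Starting from the whole epoch, halve bad intervals until every piece is good or is a single time. The number of pieces is at most one plus the number of bad intervals. Apply (9) to the good pieces and (8) to the others. We obtain
$$-a_{N-1}\le\big(1+8Ac(J+1)\big)\log(2cN)\le C\log^2N. \tag{10}$$

We next relate $a_t$ to the forecast errors. For $j\ge0$ with $t+j<N$, let $r_j(z)$ be the conditional mean of $S_{t+j}/S_t$ given $\mathcal F_t$, when the algorithm is supplied with $z_{t+1:t+j}=z$. By unbiasedness, the runs started by time $t$ contribute at most $F_{t,j}\bar\pi_t(z)$ to $r_j(z)$, and nothing if $t=-1$. The later runs and the last term of $S_{t+j}$ contribute a function $r_j'\ge0$ with
$$\int r_j'\le2\alpha\sum_{l<j}\int r_l ,$$
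where $\int r_0=1$. By induction,
$$\int r_j\le(1+2\alpha)^j,\qquad\int r_j'\le(1+2\alpha)^j-1. \tag{11}$$
The first bound and Jensen's inequality give $a_{t+j}\le a_t+2$. Since $a_{-1}=0$, it follows from (10) that
$$-C\log^2N\le a_t\le2\qquad\text{for all }t. \tag{12}$$

Now let $0\le t<N-m$. Write $\bar p=F_{t,m}\bar\pi_t$ and $\kappa=\int r_m'$. By (11), $\kappa\le15m/N$. The probability density $\tilde p=(\bar p+r_m')/(1+\kappa)$ satisfies $\|\tilde p-\bar p\|_{L^1}^2\le4\kappa$. Jensen's and Pinsker's inequalities give
$$\mathbb E\Big[\log\frac{\Lambda_t}{\Lambda_{t+m}}\;\Big|\;\mathcal F_t\Big]\ge\int p_t^x\log\frac{p_t^x}{\bar p+r_m'}\ge\frac12\|p_t^x-\tilde p\|_{L^1}^2-\kappa .$$
By the triangle inequality,
$$d_t(x)\le4(a_t-a_{t+m})+180\,m/N .$$
Sum over $t<N-m$ and apply (12) to the telescoping sum. The remaining $m$ terms are at most $4$ each. $\square$

Call the method *autonomous* if $p_i$ and $q_i$ for $i\ge1$, and $g_i,\lambda_i,\omega_i$ for $i\ge0$, do not depend on $i$.

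**Theorem 2.** *Suppose that Assumption 1 holds and that the observations are generated by the model. Let $N=2^J$, $J\ge1$, and let $\bar\pi_k$ be defined by (7). Let $\pi_k'$ be the result of one further SMC step from $\bar\pi_{k-1}$. In the autonomous case, for every $k>N$,*
$$\mathbb E\big(\bar\pi_k(\psi)-\pi_k(\psi)\big)^2\le\frac{CmK^2\log^2N}{N}$$
*for every forecast functional of depth $m$ and size $K$, and*
$$\mathbb E\,|\pi_k'(\psi)-\pi_k(\psi)|\le\frac{CK\log N}{\sqrt N}$$
*for every measured functional of size $K$. Without autonomy, the same bounds hold for the averages of the left-hand sides over any $N$ consecutive times $k>N$.*

*Proof.* By (2) and Lemma 4, it suffices to bound $\mathbb ED_{k,m}(\bar\pi_k)^2$ by $Cm\log^2N/N$ for $k\ge N$, in the pointwise or the averaged sense.

Fix $\zeta$, and suppose that $k$ has relative time $t$ in its epoch. The exact forecast $F_{k,m}\pi_k$ is the conditional mean of $p_t^{x_{k-t-1}}$ given $z_{0:k}$. This remains true when we also condition on the random numbers of the algorithm. Jensen's inequality gives
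$$\mathbb E\big[D_{k,m}(\bar\pi_k)^2\mid\zeta\big]\le\mathbb E\,d_t(x_{k-t-1}).$$
Any $N$ consecutive times meet at most two epochs, so Lemma 5 proves the averaged statement.

In the autonomous case, the functions $d_t$ are the same for all epochs. Every state has density at most $A\lambda$, and $t$ is uniform on $\{0,\dots,N-1\}$. Hence
$$\mathbb ED_{k,m}(\bar\pi_k)^2\le\frac AN\int\sum_{t=0}^{N-1}d_t(x)\,\lambda(x)\,dx\le\frac{Cm\log^2N}N. \qquad\square$$

## 4. Demonstration on Examples

We now show why the results take this form. All examples are truncated normal models. We center the noise boxes at zero; the nonnegative boxes of [1] are obtained by moving a constant from $M$ to $\mu_i$.

For a set $\mathcal X_+$, let $\theta_i=\mathbb P(x_0\in\mathcal X_+|z_{0:i})$. Let $\Delta$ be the difference between the means of $\phi$ under $\pi_k$ conditioned on $x_0\in\mathcal X_+$ and on $x_0\notin\mathcal X_+$. For $i\ge1$, apply the Cauchy–Schwarz inequality to the $i$th term of (4), separately on these two sets. The denominator integrates to $\theta_{i-1}$ and $1-\theta_{i-1}$. The function squared in the numerator integrates to $\pm\theta_k(1-\theta_k)\Delta$. Thus, for every proposal,
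$$V_k\ge\Delta^2\,\theta_k^2(1-\theta_k)^2\sum_{i=1}^k\frac1{\theta_{i-1}(1-\theta_{i-1})}. \tag{13}$$

### 4.1. Functionals That Are Not Observable

For linear measurements, we can identify exactly the smooth functionals that are well estimated whatever the dynamics.

**Proposition 1.** *Let $H$ be linear, let $\psi$ be smooth on $\mathbb R^{n_x}$, and take $q_i=p_i$. The terminal functional $\psi(x_k)$ satisfies*
$$\sup_n\frac1{n+1}\sum_{k=0}^n\mathbb E\sqrt{V_k}<\infty$$
*in every truncated normal model with this $H$ if and only if $\psi$ is a function of $Hx$.*

*Proof.* If $\psi$ is a function of $Hx$, then $\psi=f\circ H$ with $f=\psi\circ H^+$ smooth, where $H^+$ is the pseudoinverse. Lemma 1 and Theorem 1 apply.

Otherwise, choose $y_\pm$ with $Hy_+=Hy_-$ and $\psi(y_+)\ne\psi(y_-)$. Take the box $\mathcal D$ of the state noise so small that the sets $\mathcal X_\pm=y_\pm+\mathcal D$ are disjoint and the values of $\psi$ on them are separated by some $\delta>0$. Let $M$ be smooth, bounded, and equal to $y_\pm$ on $\mathcal X_\pm$. Let $x_0=y_\pm+\mu_0$, with probability $1/2$ for each sign.

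The state never leaves its initial set, and the observations have the same law in both cases. Therefore $\theta_i=1/2$, and (13) gives $V_k\ge\delta^2k/4$ for all observations. $\square$

The lower bound holds for every proposal. Hence the bound for terminal functionals in [1, Theorem 1] does not follow from truncated normal noise alone.

### 4.2. Atypical Observations

Use the same construction in one dimension, with $y_\pm=\pm2$ and $H(x)=x$. Let $\mu_i$ and $\nu_i$ be standard normal, truncated to $[-1,1]$ and $[-10,10]$. Let $\psi$ be smooth, equal to one on $[1,3]$ and to zero on $[-3,-1]$. By Lemma 1, it is a measured functional.

An observation equal to $2$ multiplies the odds $\theta_i/(1-\theta_i)$ by a constant $r>1$. An observation equal to $-2$ divides them by $r$. Supply blocks of observations of lengths $1,1,2,2,4,4,\dots$, alternately equal to $2$ and $-2$.

After the first block of length $2^j$, the odds are $r^{2^j}$. After the second, at time $k=2^{j+2}-3$, we have $\theta_k=1/2$. By (13),
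$$V_k\ge r^{2^j}/16\ge r^{k/4}/16 .$$
Thus the linear bound of [1, Theorem 1] also fails for some fixed observation sequences. The average over the observations in Theorem 1 cannot be replaced by a supremum.

### 4.3. Single Times and Long Horizons

In two dimensions, let $H$ be the first coordinate. Take independent noise coordinates with the laws of §4.2. Let the two regimes be centered at $(0,\pm2)$ up to time $k$, and let $M_{k+1}$ send them to $(\pm2,0)$.

By Lemma 1(ii), the indicator of the regime at time $k$ agrees, on the two regimes, with a forecast functional of depth one. The constants $A$, $B$, and $K$ do not depend on $k$. However, $\theta_i=1/2$ for $i\le k$, so (13) gives $V_k\ge k/4$. The time average in Theorem 1(b) therefore cannot be removed for time-varying dynamics.

Finally, take $M=0$, $H(x)=x$, $q_i=p_i$, and both noises standard normal truncated to $[-1,1]$. At each step, with a fixed positive probability and independently of the past, we have $z_i>3/2$ while all $N$ particles are negative. All weights then vanish. A single run thus becomes extinct almost surely, which is why Theorem 2 uses restarts.

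## 5. Conclusion

We have shown that, under upper bounds on the densities and weights and for observations generated by the model, SMC estimates observable functionals without accumulating error on time average. No mixing, ergodicity, or filter stability is needed. For truncated normal noise, this covers smooth functions of the measured quantity under arbitrary bounded dynamics. For linear measurements, no other smooth functional has this property in all such models. A logarithmic number of restarted runs extends the finite-sample bound to unbounded horizons, and to individual times in the autonomous case.

Two questions remain. We have not proved that a single run has bounded mean variance at each individual time in autonomous models. For measured functionals that are not forecast functionals, we control the mean of $\sqrt{V_k}$ but not the mean of $V_k$.
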